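# Slater's condition is generic in linear conic programming: a proof by disjoint translates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür, Jargalsaikhan and Still showed that almost every linear conic program over a given pointed, full-dimensional, closed convex cone in $\mathbb R^m$ is either infeasible or satisfies Slater's condition. We give a simpler proof. Shifting the right-hand side of a feasible instance along an interior direction of the cone creates a Slater point. The exceptional instances therefore form a Borel set that is disjoint from its own translates in this direction, and such a set has Lebesgue measure zero. This argument replaces both the separation step and the result on boundaries of convex sets in the original proof. It covers primal and dual problems in self-dual and standard form, with the constraint matrix either fixed or included in the data.

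**Keywords:** Conic programs; Slater's condition; generic properties

**Mathematics Subject Classification:** 90C25, 90C31

## 1 Introduction

Let $\mathcal K\subseteq\mathbb R^m$ be a pointed, full-dimensional, closed convex cone with dual cone $\mathcal K^*$. For $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^m$ and $c\in\mathbb R^n$, the primal and dual conic programs in standard form are

$$
\max\ c^Tx\quad\text{s.t.}\quad X:=B-Ax\in\mathcal K, \tag{$P_0$}
$$

$$
\min\ \langle B,Y\rangle\quad\text{s.t.}\quad A^TY=c,\quad Y\in\mathcal K^*. \tag{$D_0$}
$$

Programs over symmetric $k\times k$ matrices, as in [5], take this form with $m=k(k+1)/2$ once an orthonormal basis is chosen.

*Slater's condition* asks for a feasible $X\in\operatorname{int}\mathcal K$ in the primal problem, and for a feasible $Y\in\operatorname{int}\mathcal K^*$ in the dual. A feasible instance that violates it is called *weakly feasible*. Slater's condition is said to be *generic* if the data of the weakly feasible instances form a set of Lebesgue measure zero.

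The genericity results of Alizadeh, Haeberly and Overton [1] and of Pataki and Tunçel [8] presuppose Slater's condition or a zero duality gap. Dür, Jargalsaikhan and Still [5, Theorems 3.2 and 3.3] justified these hypotheses by showing that Slater's condition is itself generic. They project $\mathcal K$ along the range of $A$ and use a supporting hyperplane to show that relative interior points of the projection give Slater instances. The boundary of the projection is then discarded by means of Lebesgue's density theorem.

A streamlined proof appears in the later article [6]. We describe it from memory, as its full text was not available to us. It dispenses with the projection but keeps the same two steps:

1. Interior points of the convex set of feasible right-hand sides give Slater instances.
2. The boundary of a convex set has measure zero.

The first step can also be taken from the calculus of relative interiors [9, Theorem 6.6 and Corollary 6.6.2], and the second has elementary proofs such as [10]. This gives the shortest earlier argument we know, but its work lies in the two quoted results.

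The purpose of this note is to prove the theorem without either step. If $X$ is feasible for $B$ and $E\in\operatorname{int}\mathcal K$, then $X+tE$ is a Slater point for $B+tE$ whenever $t>0$. Hence infinitely many disjoint copies of any bounded set of weakly feasible instances fit into one ball, which forces measure zero.

Both ingredients are old. The shift is a standard regularization, and for semidefinite programs the very shifts used below appear in Tsuchiya, Lourenço, Muramatsu and Okuno [11, Section 2.2]. Counting disjoint translates is the device behind Vitali's non-measurable set, and a version with dilations is a folklore proof of step 2. Related ideas occur for monotone functions of several variables [4, 7]. Bolte, Hochart and Pauwels [2] show that, for differentiable semi-algebraic inequality constraints, only finitely many positive diagonal shifts violate the Mangasarian–Fromovitz condition. Our contribution is only to combine the shift and the counting into a direct proof, which we have not seen elsewhere.

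The assumptions on $\mathcal K$ make $\mathcal K^*$ a full-dimensional closed convex cone as well [3, Section 2.6.1]. Throughout, we fix

$$
E\in\operatorname{int}\mathcal K\qquad\text{and}\qquad E^*\in\operatorname{int}\mathcal K^* .
$$

No rank condition is imposed on $A$.

## 2 Auxiliary results

### 2.1 Sets with disjoint translates

We write $\mu$ for Lebesgue measure.

**Lemma 2.1.** *Let $W\subseteq\mathbb R^s$ be a Borel set and let $v\in\mathbb R^s$. If $W\cap(W+tv)=\emptyset$ for all $t>0$, then $\mu(W)=0$.*

*Proof.* For $r\in\mathbb N$ let $W_r:=\{w\in W\mid \|w\|\le r\}$. The sets $W_r+v/j$, $j=1,2,\dots$, are pairwise disjoint, and each has measure $\mu(W_r)$. They all lie in a ball of radius $r+\|v\|$, which has finite measure. Thus $\mu(W_r)=0$ for every $r$, and so $\mu(W)=0$. $\square$

### 2.2 A remark on measurability

If $g:\mathbb R^s\times\mathbb R^p\to\mathbb R^q$ is continuous and $M\subseteq\mathbb R^p$ is open or closed, then

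$$
\{Q\in\mathbb R^s\mid g(Q,Z)=0\text{ for some }Z\in M\}
$$

is a Borel set. Indeed, $\mathbb R^s\times M$ is a countable union of compact sets. This property survives intersecting with the closed set $g^{-1}(0)$ and projecting to $\mathbb R^s$.

Each problem in this note is constrained by a cone condition and by one of the equations

$$
B-Ax-X=0,\qquad A^T(Y+C)=0,\qquad A^TY-c=0 .
$$

Take for $Q$ the data and for $Z$ the variables. Using first the cone and then its interior to define $M$, we see that the feasible instances and the Slater instances form Borel sets. Their difference, the set of weakly feasible instances, is therefore Borel. The same holds when $A$ is fixed.

## 3 Genericity of Slater's condition

### 3.1 Problems in self-dual form

Let $\mathcal L$ be the range of $A$ and let $C\in\mathbb R^m$. The self-dual form of the pair of programs is

$$
\max\ \langle C,X\rangle-\langle C,B\rangle\quad\text{s.t.}\quad X\in(B+\mathcal L)\cap\mathcal K, \tag{$P$}
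$$

$$
\min\ \langle B,Y\rangle\quad\text{s.t.}\quad Y\in(\mathcal L^\perp-C)\cap\mathcal K^*. \tag{$D$}
$$

As in [5], the constraints of $(P)$ are parametrized by $(A,B)$ and those of $(D)$ by $(A,C)$. The following result contains [5, Theorem 3.2].

**Theorem 3.1.** *For almost all $(A,B)\in\mathbb R^{m\times n}\times\mathbb R^m$, problem $(P)$ is infeasible or satisfies Slater's condition. For every fixed $A$, this holds for almost all $B$. Both statements are also true for $(D)$, with $C$ in place of $B$.*

*Proof.* Let $W$ be the Borel set of pairs $(A,B)$ for which $(P)$ is weakly feasible. Take $(A,B)\in W$, a feasible point $X$, and $t>0$. The set $X+t\operatorname{int}\mathcal K$ is open and contained in $\mathcal K$, so

$$
X+tE\in(B+tE+\mathcal L)\cap\operatorname{int}\mathcal K .
$$

Hence $(A,B+tE)\notin W$, and Lemma 2.1 with $v=(0,E)$ gives $\mu(W)=0$. For fixed $A$, apply the lemma to $\{B\mid(A,B)\in W\}$ with $v=E$.

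For $(D)$, if $Y$ is feasible for $(A,C)$, then $Y+tE^*$ is a Slater point for $(A,C-tE^*)$. So the same argument applies with $v=(0,-E^*)$, and with $v=-E^*$ for fixed $A$. $\square$

### 3.2 Problems in standard form

Since $(P_0)$ and $(P)$ have the same constraints, Theorem 3.1 covers $(P_0)$. The dual statement, which contains [5, Theorem 3.3], needs no change of parametrization.

**Theorem 3.2.** *For almost all $(A,c)\in\mathbb R^{m\times n}\times\mathbb R^n$, problem $(D_0)$ is infeasible or satisfies Slater's condition. For every fixed $A$, this holds for almost all $c$.*

*Proof.* Fix $A$. If $Y$ is feasible for $c$ and $t>0$, then $Y+tE^*$ is a Slater point for $c+tA^TE^*$. By Lemma 2.1 with $v=A^TE^*$, the set of weakly feasible $c$ has measure zero. The weakly feasible pairs $(A,c)$ thus form a Borel set whose sections for fixed $A$ all have measure zero. By Fubini's theorem, this set has measure zero. $\square$

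The objective plays no role in these statements, and a union of two null sets is null. Hence the primal and dual conclusions hold simultaneously for almost all $(A,B,C)$, respectively $(A,B,c)$. For every fixed $A$, they hold simultaneously for almost all $(B,C)$, respectively $(B,c)$.

## 4 Other consequences of the argument

This section is not needed for the theorems above.

### 4.1 Open sets of full measure

For fixed $A$, the approach through convex boundaries gives an exceptional set that is closed as well as null. Lemma 2.1 gives this too.

**Proposition 4.1.** *Fix $A$ and one of the problems $(P)$, $(D)$, $(P_0)$, $(D_0)$. The weakly feasible right-hand sides ($B$, $C$ or $c$) lie in a closed set of measure zero.*

*Proof.* Let $F$ be the set of feasible right-hand sides and $S$ the set of those satisfying Slater's condition. Together with the direction $v$ from Section 3, they are as follows.

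| Problem | $F$ | $S$ | $v$ |
|---|---|---|---|
| $(P)$, $(P_0)$ | $\mathcal L+\mathcal K$ | $\mathcal L+\operatorname{int}\mathcal K$ | $E$ |
| $(D)$ | $\mathcal L^\perp-\mathcal K^*$ | $\mathcal L^\perp-\operatorname{int}\mathcal K^*$ | $-E^*$ |
| $(D_0)$ | $A^T\mathcal K^*$ | $A^T(\operatorname{int}\mathcal K^*)$ | $A^TE^*$ |

If $\operatorname{rank}A<n$ in the last row, then $F$ lies in a proper subspace of $\mathbb R^n$ and we are done. In all other cases $S$ is open, so $N:=(\operatorname{cl}F)\setminus S$ is a closed set containing $F\setminus S$. Moreover, $F+S\subseteq S$, and $tv\in S$ for all $t>0$.

Let $Q\in N$ and $t>0$. The open set $Q+tv-S$ contains $Q$, so it meets $F$. Therefore $Q+tv\in F+S\subseteq S$, and in particular $Q+tv\notin N$. Lemma 2.1 gives $\mu(N)=0$. $\square$

### 4.2 Nonlinear constraints

The proof of Theorem 3.1 does not use convexity of the set of feasible right-hand sides. It therefore applies when $Ax$ is replaced by a nonlinear map.

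**Proposition 4.2.** *Let $G:\mathbb R^n\to\mathbb R^m$ be continuous. For almost all $B\in\mathbb R^m$, either no $x$ satisfies $B-G(x)\in\mathcal K$, or some $x$ satisfies $B-G(x)\in\operatorname{int}\mathcal K$.*

*Proof.* The exceptional set is Borel by Section 2.2, applied to the equation $B-G(x)-X=0$. If $B-G(x)\in\mathcal K$, then $B+tE-G(x)\in\operatorname{int}\mathcal K$ for all $t>0$. Now use Lemma 2.1 with $v=E$. $\square$

## 5 Conclusion

The genericity of Slater's condition follows from the inclusion $\mathcal K+\operatorname{int}\mathcal K\subseteq\operatorname{int}\mathcal K$, its dual counterpart, and the additivity and translation invariance of Lebesgue measure. Fubini's theorem enters once, to let $A$ vary in $(D_0)$. The further results of [5] on uniqueness, nondegeneracy and strict complementarity rely on additional tools and are not reproved here.
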